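# The Event Rate Needed for Optimal Coverage by Large Fleets of Noisy Constant-Speed Unicycle Robots

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered coverage controllers save communication and actuation, but how many events does good coverage require? We study this question for $n$ unicycle robots with comparable constant speeds, bounded turning rates and independent Brownian heading noise. The coverage cost is evaluated at the true robot positions. We let $n\to\infty$, with orbits that become small relative to the region and noise weak enough for an orbit to be held. The noise level and the event budget determine an explicit length $\ell$. The best long-run cost matches that of optimally placed static sensors if and only if $n\ell^2\to0$. It matches the best independent random placement, which costs about $1.985$ times as much, if and only if $n\ell^2\to\infty$. The lower bounds allow any triggering rule and centralized continuous sensing, while the upper bounds use a fixed sampling schedule. When $n\ell^2\to\infty$, we also show without assuming small orbits that any policy of cost $O(1/n)$ is matched, to leading order, by independently launched robots that never communicate.

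## I. INTRODUCTION

In coverage control, a team of mobile sensors is positioned so that every point of a region is close to one of them [2]. Fixed-wing aircraft suit long missions of this kind, but they cannot stop at their assigned sites. They must keep flying, and every heading error turns into a position error.

The usual model of such an aircraft is a unicycle with constant forward speed. The controller of [3] steers the center of each robot's orbit toward a Voronoi centroid, and [4] adds state and input constraints. The work [5] studies loitering vehicles with bounded curvature under a travel-time criterion.

Continuous feedback is expensive over a wireless network, which has motivated self-triggered and event-triggered coverage algorithms [6], [7]. Zhou, Kong, Sosnowski, Liu and Hirche [1] developed such algorithms for unicycles with nonidentical constant speeds, and their paper is our starting point. More recently, Zhu et al. [8] regulated the average update rate of a predictive coverage controller to a prescribed budget.

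These works analyze particular triggering rules. They do not determine the budget that coverage itself requires. In the noise-free model of [1], a robot holding a constant turning rate stays on its orbit forever, so no events are needed to maintain the orbits. The question becomes substantial once disturbances are present. We therefore add Brownian noise, as Åström and Bernhardsson [9] did to compare sampling schemes for a scalar system.

We identify the required event rate for large fleets with small orbits and weak noise. Let $\rho$ be the largest orbit radius and $\sigma$ the noise intensity, with time measured in radians of the nominal orbit. Theorem 2 shows that the static optimum is attainable asymptotically exactly when $n\rho^2\sigma^8\to0$ and the event rate per robot is much larger than
$$\lambda_c=\min\{n\rho^2\sigma^2,\ (n\rho^2\sigma^2)^{1/3}\}.$$
If the rate is much smaller than $\lambda_c$, no controller beats randomly chosen orbits to leading order. If $n\rho^2\sigma^8\to\infty$, this remains true even for continuous centralized feedback. Theorem 3 shows that communication can be removed in these two regimes for orbits of any size, provided the cost is $O(1/n)$. To our knowledge, no matching lower and upper bounds of this kind were known for coverage control.

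Several ingredients come from earlier work. The two limiting costs are classical in quantization theory [11], and we use Gruber's stability theorem for hexagonal patterns [12]. The emergence of Poisson statistics from independent motions goes back to Doob and Dobrushin [13]. Here the motions are coupled by arbitrary feedback, and we recover independence by counting events or by Marton's inequality [14]. Jackson and Lacker [10] bound the advantage of centralized stochastic control for convex costs with small cross-derivatives, whereas the coverage cost is nonconvex and depends strongly on nearest neighbors. Our controller combines the virtual center of [1], [3] with saturated feedback in the spirit of Teel [15], and we analyze it through Lindley's queueing recursion [16].

Section II formulates the problem. Section III gives the controller and the main theorems. Section IV works out examples, and Section V concludes. The proofs are in the Appendix.

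## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Notation

We identify the plane with $\mathbb C$. The closed disk of center $q$ and radius $s$ is $B(q,s)$, and $|A|$ is the area of a set $A$. We write $x^+=\max\{x,0\}$, $\operatorname{sat}_a(x)=\max\{-a,\min\{x,a\}\}$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The typical spacing of $n$ robots is $h=n^{-1/2}$. Positive constants $c,C$ may change from line to line and never depend on $n$.

### B. Locational Optimization

Fix a compact convex polygon $Q$ of positive area and diameter $D$. Fix a smooth density $\Phi$ on the plane, bounded between two positive constants. For $P=(p_1,\dots,p_n)\in\mathbb C^n$, put
$$d_P(q)=\min\{D,\min_k|q-p_k|\},\qquad H(P)=\int_Q d_P(q)^2\Phi(q)\,dq .$$
The cap at $D$ has no effect when at least one robot lies in $Q$, so $H$ is then the usual coverage cost. Define
$$Z=\Big(\int_Q\sqrt\Phi\Big)^2,\qquad \mu=\sqrt{\Phi/Z},\qquad c_6=\frac5{18\sqrt3}.$$

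**Lemma 1** (Fejes Tóth, Zador, Gruber; see [11], [12]).

(a) $n\min_PH(P)\to c_6Z$.

(b) If $nH(P_n)\to c_6Z$, then there are $\varepsilon_n\to0$ such that all but $\varepsilon_nn$ points $p$ of $P_n$ have the following property. With $s_p=(2/(\sqrt3\,n\mu(p)))^{1/2}$, exactly six other points lie in $B(p,1.1s_p)$. They are within $\varepsilon_nh$ of the six vertices of a regular hexagon with center $p$ and side $s_p$. $\square$

These are the moment theorem and its stability version in [12], applied to squared distance in the Riemannian metric $\sqrt\Phi\,|dq|^2$.

### C. Unicycle Model with Constant Speed and Heading Noise

Robot $k$ has position $r_k\in\mathbb C$ and unwrapped heading $\theta_k\in\mathbb R$, with
$$dr_k=v_ke^{i\theta_k}dt,\qquad d\theta_k=u_k\,dt+\sigma\,dW_k,\qquad |u_k|\le2. \tag{1}$$
The $W_k$ are independent standard Brownian motions and $0<\sigma\le1$. The bound $2$ fixes the unit of time. The nominal turning rate is $1$, so the nominal orbit radius equals $v_k$. The speeds are arbitrary constants in $[\kappa\rho,\rho]$, where $\kappa\in(0,1]$ is fixed. We write $r=(r_1,\dots,r_n)$.

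### D. Problem Statement

Let $\mathcal F_t$ be generated by all the noise up to time $t$ and an independent random seed. A *policy* chooses the initial states from the seed. It also assigns to robot $k$ a sequence of *events*, which are stopping times $0=t_0^k\le t_1^k\le\cdots$ tending to infinity.

At time $t_l^k$, the robot receives a *plan*: an $\mathcal F_{t_l^k}$-measurable input signal with values in $[-2,2]$. It applies this plan until its next event. Zero-order hold is the case of constant plans. Both triggers and plans may use the complete history of the fleet.

A policy is *admissible* for the budget $\lambda>0$ if
$$\limsup_{T\to\infty}\frac1{nT}\sum_k\mathbb E\,\#\{l\ge1:t_l^k\le T\}\le\lambda .$$
For $\lambda=\infty$, all progressively measurable inputs with $|u_k|\le2$ are admissible. The cost of a policy is
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb EH(r(t))\,dt,$$
and $J^*$ is its infimum over admissible policies. We ask three questions:

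1. Which budgets allow $J^*$ to reach the static optimum $c_6Z/n$?
2. How large is $J^*$ when the budget is far too small?
3. Does communication between robots help in that case?

The answers depend on the quantities
$$\tau_*=\max\{\sigma^2,1/\lambda\},\qquad g(\tau)=\min\{\tau^{1/2},\tau^{3/2}\},\qquad \eta=\sigma g(\tau_*),$$
$$\ell=\rho\eta=\rho\max\big\{\sigma^4,\ \sigma\min(\lambda^{-1/2},\lambda^{-3/2})\big\}. \tag{2}$$
Informally, $\tau_*$ is the reaction time of the feedback. A typical robot has no event over times much shorter than $1/\lambda$, and noise dominates any bounded input over times much shorter than $\sigma^2$. The length $\ell$ is the position uncertainty that an orbiting robot accumulates during $\tau_*$.

We will use the following coupling inequality.

**Lemma 2** (Marton [14]). Let $\nu$ be a product probability measure on the $n$-fold product of a Polish space, and let $\nu'$ have relative entropy $\mathcal K$ with respect to $\nu$. There is a coupling of $\nu$ and $\nu'$ in which the expected number of differing coordinates is at most $\sqrt{n\mathcal K/2}$. $\square$

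**Remark 1.** As in [1], the robots may fly at different altitudes, and collisions are not considered. They are also allowed to leave $Q$.

## III. PROBLEM ANALYSIS AND ALGORITHM FRAMEWORK

### A. Sampled Controller Design

We first make one robot of speed $v$ follow the timed orbit $r^*(t)=z^*-ive^{it}$. By translating and scaling positions, we may take $z^*=0$ and $v=1$. The error state consists of the virtual center and the phase error:
$$x=(z,\phi)=(r+ie^{i\theta},\ \theta-t),\qquad |r-r^*|\le|z|+|\phi|.$$
Without noise, $\dot z=(1-u)e^{i\theta}$ and $\dot\phi=u-1$.

Hold $u=1+\omega_m$, $m=0,1,2$, on three consecutive intervals of length $2\pi/3$. For initial heading zero, the noise-free increment of $x$ is a smooth function of $\omega$ that vanishes at $0$. Its derivative there is
$$\omega\mapsto\Big(-\int_0^{2\pi/3}e^{it}dt\,\sum_m\omega_me^{2\pi im/3},\ \ \frac{2\pi}3\sum_m\omega_m\Big),$$
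which is invertible. A different initial heading only rotates the increment of $z$.

By the inverse function theorem, there is an absolute $a_0>0$ such that every increment of norm at most $a_0$ is produced by some $\omega\in[-\frac12,\frac12]^3$, depending in a Lipschitz way on the increment. A *correction* is the input that produces the increment $-x\min\{1,a_0/|x|\}$. Without noise it gives
$$|x(2\pi)|=(|x(0)|-a_0)^+,\qquad \sup_{t\le2\pi}|x(t)|\le C|x(0)|. \tag{3}$$

The controller has two modes. Its absolute constants $a_1,a_2,K_0,\tau_0$ are fixed in Appendix A.

**Slow mode** ($\tau_*\ge\tau_0$). Measure $x$, apply a correction, hold $u=1$ for time $4\tau_*$, and repeat.

**Fast mode** ($\tau_*<\tau_0$). Choose a step $\tau\in[K_0\tau_*,2K_0\tau_*]$ that divides $2\pi/3$. Split the input as $u=u^{\rm out}+u^{\rm in}$, and set
$$\bar\theta(t)=\theta(0)+\int_0^tu^{\rm out},\qquad \delta=\theta-\bar\theta .$$
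For this single robot, a subscript $j$ denotes the value at time $j\tau$. Starting from $b_0=0$, accumulate the sideways displacement
$$b_{j+1}=b_j+\operatorname{Im}\Big[e^{-i\bar\theta_j}\Big(r_{j+1}-r_j-\int_{j\tau}^{(j+1)\tau}e^{i\bar\theta}dt\Big)\Big]. \tag{4}$$
Put $\psi_j=\delta_j/(\sigma\sqrt\tau)$ and $y_j=b_j/(\sigma\tau^{3/2})+\psi_j/2$. On step $j$, hold
$$u^{\rm in}=\frac{\sigma}{\sqrt\tau}\,\nu_j,\qquad \nu_j=-\operatorname{sat}_{a_1+a_2}(\psi_j)-\operatorname{sat}_{a_2}(y_j). \tag{5}$$
On each cycle of length $2\pi$, let $u^{\rm out}$ be the correction computed at the start of the cycle from the adjusted state $(\bar r_j,\bar\theta_j)$, where $\bar r_j=r_j-ib_je^{i\bar\theta_j}$.

The inner input removes sideways errors quickly. A constant-speed robot cannot do the same for errors along its path, so these are left to the correction.

**Theorem 1.** There are absolute constants $c_0\in(0,1]$ and $C$ such that the following holds when $\eta\le c_0$. The controller above satisfies $|u|\le2$, uses zero-order hold, and measures only the robot's own state, at events. Its schedule is fixed, has rate at most $\lambda$, and has inter-event times at least $\min\{\tau_*,1\}$. From every initial state,
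$$\limsup_{t\to\infty}\mathbb E|r(t)-r^*(t)|^2\le Cv^2\eta^2 .$$
If $x(0)=0$, the bound holds for every $t\ge0$.

*Proof:* See Appendix A.

### B. The Critical Event Rate

We now let $\rho$, $\sigma$, $\lambda$ and the speeds depend on $n$. The main result is the following.

**Theorem 2.** Consider the fleet (1) with $Q,\Phi,\kappa$ fixed. Suppose that $n\to\infty$, $\rho\to0$ and $\eta\le c_0$. Then
$$c_6Z\le\liminf nJ^*\le\limsup nJ^*\le Z/\pi ,$$
and

(a) $nJ^*\to c_6Z$ if and only if $n\ell^2\to0$;

(b) $nJ^*\to Z/\pi$ if and only if $n\ell^2\to\infty$.

These statements also hold along any subsequence of fleet sizes. In case (a), the limit is attained from arbitrary initial states by the controller of Theorem 1, with preassigned centers and a common clock. In case (b), it is attained by the same controller, started on orbits with independent random centers.

*Proof:* See Appendices B and C.

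**Corollary 1.** Under the assumptions of Theorem 2,
$$nJ^*\to c_6Z\iff n\rho^2\sigma^8\to0\ \text{ and }\ \lambda/\lambda_c\to\infty .$$
If $n\rho^2\sigma^8\to\infty$ or $\lambda/\lambda_c\to0$, then $nJ^*\to Z/\pi$.

*Proof:* With $N=n\rho^2\sigma^2$, (2) gives $n\ell^2=\max\{n\rho^2\sigma^8,\min(N/\lambda,N/\lambda^3)\}$. The inner minimum tends to $0$ or to $\infty$ exactly when $\lambda_c/\lambda$ does. $\square$

In particular, no state-dependent trigger has a critical rate of smaller order than that of a fixed schedule.

### C. Coverage Without Communication

Call a policy *uncoordinated* if the initial state, events and input of each robot depend only on its own noise and its own independent seed. To remove the benefit of a common clock as well, we evaluate such a policy after independent launch times:
$$J^\circ=\limsup_{T\to\infty}\mathbb EH\big(r_1(S_1),\dots,r_n(S_n)\big).$$
Here the ages $S_k$ are uniform on $[0,T]$ and independent of each other and of everything else.

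**Theorem 3.** Suppose that $n\to\infty$, $\eta\le1$ and $n\ell^2\to\infty$. No smallness of $\rho$ is assumed. For any sequence of admissible policies with $nJ$ bounded, there are admissible uncoordinated policies with
$$J^\circ\le J+o(1/n).$$

*Proof:* See Appendix D.

The replacement is explicit. Each robot runs the original policy against a private simulation of the other robots, and a small fraction of the robots shift their paths at random.

## IV. EXAMPLES

The following examples are direct applications of the theorems. No simulations or hardware experiments are reported.

*1) Frequent events.* Let $\rho=n^{-1/10}$, $\sigma=n^{-1/4}$ and $\lambda=n^\gamma$ with $\gamma\ge0$. Then $nJ^*/Z$ tends to $c_6\approx0.160$ for $\gamma>1/10$ and to $1/\pi\approx0.318$ for $\gamma<1/10$. At $\gamma=1/10$, all its limit points lie strictly between these values. Each robot needs a growing event rate even though the noise vanishes.

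*2) Rare events.* Let $\rho=n^{-1/4}$, $\sigma=n^{-1/2}$ and $\lambda=n^{-\gamma}$ with $0\le\gamma<1$. The limit of $nJ^*/Z$ is $c_6$ for $\gamma<1/2$ and $1/\pi$ for $\gamma>1/2$. Optimal coverage is thus possible with many revolutions between corrections.

*3) Fixed hardware.* Fix $\rho$, $\sigma$ and $\lambda\le\infty$ with $\eta\le c_0$. Tracking orbits with independent uniform centers in a large disk gives $J=O(1/n)$, by Theorem 1 and estimate (10) below. Since $\ell$ is a positive constant, Theorem 3 applies. As the fleet grows, robots without radios match the best centralized controller to leading order.

## V. CONCLUSION

For large fleets with small orbits and weak heading noise, comparing $\ell$ with the robot spacing decides whether the optimal cost is that of a hexagonal pattern or that of random placement. This gives the critical event rate. It also gives a noise level above which no event rate improves on random placement to leading order. Three problems remain open: the exact cost when $n\ell^2$ has a finite positive limit, the limiting constants for orbits of fixed size, and the effect of noise shared between robots.

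## APPENDIX

### A. Proof of Theorem 1

*1) A queueing lemma.* Consider independent noise blocks indexed by $j\ge0$. Call a nonnegative sequence $(X_j)$ *tame* if $X_j\le\sum_{m\ge1}X_{j,m}$, where $X_{j,m}\ge0$ depends only on the blocks with indices in $(j-m,j]$ and
$$\|X_{j,m}\|_p\le C_pm^{-p}\quad\text{for all }j,\ m\text{ and }p\ge1 .$$
Each fixed norm then decays faster than any power of $m$. In particular, every moment of $X_j$ is bounded uniformly in $j$.

**Lemma 3.** In both statements below, the new constants depend only on the given $C_p$.

(a) Sums, squares and one-step delays of tame sequences are tame. The averages over consecutive groups of $N$ terms are tame with respect to the grouped blocks, uniformly in $N$.

(b) If $X$ is tame, there is $a\ge1$ with the following property. Any nonnegative sequence with deterministic $V_0$ and
$$V_{j+1}\le(V_j-a)^++X_j$$
is bounded by a tame sequence plus a term tending to zero in $L^2$. That term is absent if $V_0=0$.

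*Proof:* For squares, use $(\sum_mX_{j,m})^2\le2\sum_mm^2X_{j,m}^2$. The other claims in (a) follow from the triangle inequality and reindexing.

For (b), take $a=1+2C_2$, so that $\sum_m\mathbb EX_{j,m}\le a-1$. Terms with negative time index are set to zero. Iterating the recursion gives
$$(V_j-a)^+\le\max_{0\le L\le j}\sum_{l=j-L}^{j-1}(X_l-a)+\Big(V_0+\sum_{l<j}(X_l-a)\Big)^+ . \tag{6}$$
The last term may be omitted when $V_0=0$.

Let $\Sigma_{j,L}=\sum_{l=j-L}^{j-1}\sum_{m\le L}X_{l,m}$. For fixed $m$, the terms with $l$ in one residue class modulo $m$ are independent. The Marcinkiewicz–Zygmund inequality therefore gives, for $p\ge3$,
$$\|\Sigma_{j,L}-\mathbb E\Sigma_{j,L}\|_p\le C\sqrt L\sum_m m^{1-p}\le C\sqrt L .$$
Since $\mathbb E\Sigma_{j,L}\le(a-1)L$, for every $q\ge1$ we have
$$(\Sigma_{j,L}-aL)^+\le L^{1-q}|\Sigma_{j,L}-\mathbb E\Sigma_{j,L}|^q .$$
Hence every norm of the left side decays faster than any power of $L$.

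The maximum in (6) is at most
$$\sum_{L\ge1}\Big[(\Sigma_{j,L}-aL)^++\sum_{l=j-L}^{j-1}X_{l,L}\Big].$$
The $L$th bracket depends only on blocks in $(j-2L,j]$, so this sequence is tame. The same moment estimate, with $L=j$ and all $m$ included, shows that the last term of (6) tends to zero in $L^2$. One more use of the recursion proves (b). $\square$

*2) Fast mode.* Let $B_j$ be the Brownian increment on step $j$, rescaled to a standard Brownian motion on $[0,1]$. Put
$$M_j=\sup|B_j|,\qquad f_j=(|\psi_j|-a_1-a_2)^+.$$
From $\psi_{j+1}=\psi_j+\nu_j+B_j(1)$ and (5),
$$f_{j+1}\le(f_j-a_1)^++M_j,\qquad f_0=0 .$$
Choose $a_1$ by Lemma 3(b) for the sequence $M_j$. Then $G_j=1+f_j+M_j$ is tame, with constants independent of $a_2$. Next choose $a_2$ by Lemma 3(b) for the sequence $3G_j^2$. Finally, set
$$A=1+a_1+a_2,\qquad K_0=4(a_1+2a_2)^2,\qquad \tau_0=(8K_0A^2)^{-1}.$$
A step $\tau$ as required exists because $K_0\tau_*<1$. It satisfies $\sigma^2\le\tau/K_0$ and $4\tau A^2\le1$. Thus $|u^{\rm in}|\le\frac12$ and $u\in[0,2]$.

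On step $j$ we have $\Delta_j:=\sup|\delta|\le\sigma\sqrt\tau AG_j$. With integrals taken over that step,
$$r_{j+1}-r_j-\int e^{i\bar\theta}=\int e^{i\bar\theta}(e^{i\delta}-1)=e^{i\bar\theta_j}\Big(i\int\delta+R_j\Big),$$
where
$$|R_j|\le2\tau(\tau\Delta_j+\Delta_j^2)\le4\sigma\tau^{5/2}A^2G_j^2 . \tag{7}$$
By (4), $b_{j+1}-b_j=\int\delta+\operatorname{Im}R_j$. Consequently,
$$y_{j+1}=y_j+\psi_j+\nu_j+\int_0^1B_j+\tfrac12B_j(1)+\frac{\operatorname{Im}R_j}{\sigma\tau^{3/2}} .$$
Equations (5) and (7) now give $|y_{j+1}|\le(|y_j|-a_2)^++3G_j^2$. Since $y_0=0$, the sequence $|y_j|$ is tame. We also have $\sigma\tau^{3/2}\le C\eta$, so the following sequences are tame with absolute constants:
$$|b_j|/\eta,\qquad \tau\Delta_j/\eta,\qquad |R_j|/(\tau\eta).$$

The adjusted position satisfies the exact identity
$$\bar r_{j+1}-\bar r_j-\int e^{i\bar\theta}=e^{i\bar\theta_j}\operatorname{Re}R_j-ib_{j+1}\big(e^{i\bar\theta_{j+1}}-e^{i\bar\theta_j}\big).$$
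Since $|b_{j+1}|\le|b_j|+\tau\Delta_j+|R_j|$, the modulus of the right side is at most $\tau\eta$ times a tame sequence. By Lemma 3(a), these moduli sum over cycle $l$ to at most $\eta X_l$, with $X$ tame.

Let $V_l$ be the norm of the error state of $(\bar r,\bar\theta)$ at the start of cycle $l$. By (3),
$$V_{l+1}\le(V_l-a_0)^++\eta X_l . \tag{8}$$
If $c_0$ is small enough, $a_0/\eta$ exceeds the constant $a$ of Lemma 3(b), which then applies to $V_l/\eta$. For $t$ in step $j$ of cycle $l$,
$$|r(t)-r^*(t)|\le CV_l+\eta X_l+|b_j|+\tau\Delta_j .$$
Both error bounds of the theorem follow.

*3) Slow mode.* A cycle has length $T_c=2\pi+4\tau_*$. Since $\tau_*\ge\tau_0$, we have $\sigma^2T_c\le C\eta^2$. Let $B$ be the Brownian increment over the cycle, and compare the robot with a noise-free copy that has the same starting state and input.

During the correction, the two error states differ by at most $C\sigma\sup|B|$. The phases differ by $\sigma B$ throughout the cycle. While $u=1$, Itô's formula gives
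$$dz=-e^{i\theta}\big(\sigma\,dB+\tfrac i2\sigma^2dt\big).$$
The modulus of the resulting increment of $z$ does not depend on the heading at the end of the correction, so it is a function of $B$ alone. By the Burkholder–Davis–Gundy inequality, its supremum has $L^p$ norm at most $C_p(\sigma\sqrt{T_c}+\sigma^2T_c)\le C_p'\eta$.

The deviation on cycle $l$ is therefore at most $\eta X_l$, with $X$ tame. Thus (8) holds for $V_l=|x(lT_c)|$, and $|x(t)|\le CV_l+\eta X_l$ during that cycle. Lemma 3(b) again gives both error bounds, after decreasing $c_0$ if necessary.

In both modes, the event rate is at most $1/\tau_*\le\lambda$, and the bound on inter-event times is immediate. $\square$

### B. Local Independence Under an Arbitrary Policy

In this part we assume only $\eta\le1$, which implies $\sigma^2\tau_*\le1$.

**Lemma 4.** Let $\alpha:[0,\tau]\to\mathbb R$ be deterministic and $2$-Lipschitz, and put
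$$X=v\int_0^\tau e^{i(\alpha+\sigma W)}dt,\qquad w=v\sigma g(\tau).$$
Let $A$ be a Borel set whose intersection with any disk of radius $R\in(0,\infty]$ can be covered by $N$ disks of radius $s$. Then
$$\mathbb P(X\in A)\le20Ns/w+16\sigma^2\tau+w^2/R^2 .$$

*Proof:* Let $\chi(t)=\min\{t,1\}$, so that $\frac12g(\tau)\le\tau^{-1/2}\int_0^\tau\chi\le g(\tau)$. Choose $\beta\in\{0,\pi/2\}$ with $\int\chi\cos^2(\alpha-\beta)\ge\frac12\int\chi$, and set
$$f=\frac{\chi\cos(\alpha-\beta)}{3\sqrt\tau}.$$
Then $f(0)=0$ and $\int\dot f^2\le1$. The component of $W$ along $f$ in the Cameron–Martin space therefore has a Gaussian coefficient of variance at least one. Hence we may write, in law, $W=\xi f+W'$, where $\xi$ is standard normal and independent of $W'$.

Fix $W'$. We always have $|\partial_\xi X|\le w$. When $\sup|\sigma W|\le\frac14$, we also have
$$\operatorname{Im}(e^{-i\beta}\partial_\xi X)=v\sigma\int f\cos(\alpha-\beta+\sigma W)\ge\frac{v\sigma}{3\sqrt\tau}\int\chi\big(\cos^2(\alpha-\beta)-\tfrac14\big)\ge\frac w{24}.$$

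The values of $\xi$ with $\sup|\sigma W|\le\frac14$ and $|\xi|\le R/w$ form an interval. On this interval, $X$ stays in one disk of radius $R$. Each disk of radius $s$ accounts for a subset of length at most $48s/w$, and hence of Gaussian probability at most $20s/w$. By the inequalities of Doob and Chebyshev, $\xi$ falls outside the interval with unconditional probability at most $16\sigma^2\tau+w^2/R^2$. $\square$

Let $P_T$ be the configuration $r(t)$ at an independent uniform time in $[0,T]$. Thus $J=\limsup_T\mathbb EH(P_T)$.

**Lemma 5.** Fix an admissible policy, $0<\varepsilon\le1$ and $0<\tau\le\varepsilon^2\tau_*$. For all large $T$, one can couple $P_T$ with a configuration $\hat P$ and a $\sigma$-field $\mathcal G$ such that:

- the expected number of coordinates in which $P_T$ and $\hat P$ differ is at most $3\varepsilon n$;
- given $\mathcal G$, the points $\hat p_k$ are independent, and each is a translate of a variable as in Lemma 4 with $v=v_k$.

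*Proof:* Let $S$ be uniform on $[0,T]$, and let $\mathcal G$ consist of $S$ and the information at time $S$. The laws of $P_T$ and $r(S+\tau)$ differ by at most $\tau/T$ in total variation. It therefore suffices to couple $r(S+\tau)$ with at most $2\varepsilon n$ expected differences.

**Case 1:** $\tau_*=1/\lambda$. Let $\hat p_k$ be the position that robot $k$ would reach at time $S+\tau$, with the same noise, by keeping the plan in force at $S$. These points have the required conditional law. A difference requires an event of that robot in $(S,S+\tau]$. For large $T$, the expected total number of such events is at most $2n\lambda\tau\le2\varepsilon n$.

**Case 2:** $\tau_*=\sigma^2$. Consider the $n$ paths $(\theta_k(S+t)-\theta_k(S))/\sigma$, $0\le t\le\tau$. Their drifts are bounded by $2/\sigma$. By Girsanov's theorem, their conditional joint law has relative entropy at most $2n\tau/\sigma^2\le2n\varepsilon^2$ with respect to $n$ independent Brownian motions. Lemma 2 couples them to such motions $\hat W_k$, with at most $\varepsilon n$ paths differing in expectation. Take
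$$\hat p_k=r_k(S)+v_k\int_0^\tau e^{i(\theta_k(S)+\sigma\hat W_k)}dt .\qquad\square$$

Define
$$m_T(q,s)=\mathbb E\,\#\{k:(P_T)_k\in B(q,s)\},\qquad I_{K,T}=n\int_Q\Phi(q)\int_0^{Kh}2s\,e^{-m_T(q,s)}\,ds\,dq .$$

**Lemma 6.** Suppose that $n\to\infty$ and $n\ell^2\to\infty$, and fix $K$. For every admissible policy and all sufficiently large $T$,
$$n\,\mathbb EH(P_T)\ge I_{K,T}-o(1), \tag{9}$$
where the $o(1)$ term depends neither on the policy nor on $T$.

*Proof:* Apply Lemma 5 with $\tau=\varepsilon^2\tau_*$ and $\varepsilon$ small. Then $v_k\sigma g(\tau)\ge\kappa\varepsilon^3\ell$. For $s\le Kh$, Lemma 4 gives
$$\pi_k:=\mathbb P(\hat p_k\in B(q,s)\mid\mathcal G)\le\delta:=\frac{20Kh}{\kappa\varepsilon^3\ell}+16\varepsilon^2 .$$
For large $n$ we have $\delta\le\frac12$. Using $1-x\ge e^{-x-x^2}$ on $[0,\frac12]$,
$$\prod_k(1-\pi_k)\ge e^{-(1+\delta)\sum\pi_k}\ge e^{-\sum\pi_k}-\delta .$$
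By Jensen's inequality, $\hat P$ misses $B(q,s)$ with probability at least $e^{-\hat m(q,s)}-\delta$, where $\hat m$ is its mean count in that disk.

Moving one point changes the count in $B(q,s)$ only for $q$ in a set of area at most $2\pi s^2$. Passing from $\hat P$ to $P_T$ in both the probability and the mean count gives, once $Kh<D$,
$$\int_Q\Phi\,\mathbb P(d_{P_T}(q)>s)\,dq\ge\int_Q\Phi\,e^{-m_T(q,s)}dq-C(\delta+\varepsilon K^2).$$
Multiply by $2ns$ and integrate over $[0,Kh]$. The error is at most $CK^2(\delta+\varepsilon K^2)$. Let $n\to\infty$ and then $\varepsilon\to0$. $\square$

### C. Proof of Theorem 2

Every argument below also applies along a subsequence. We repeatedly use one elementary estimate. Suppose that $P$ contains independent points whose total mean count in $B(q,s)$ is at least $\beta ns^2$, for all $q\in Q$ and $s\le D$. Then $\mathbb P(d_P(q)>s)\le e^{-\beta ns^2}$, so for $K\ge0$,
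$$n\,\mathbb E\int_Q(d_P^2-K^2h^2)^+\Phi\le C\beta^{-1}e^{-\beta K^2}. \tag{10}$$

*1) The general bounds.* The lower bound is Lemma 1(a).

For the upper bound, let $\mu_\varepsilon$ be the probability density proportional to $\sqrt\Phi$ on the $\varepsilon$-neighborhood of $Q$. Draw the centers independently from $\mu_\varepsilon$, start each robot with zero error, and apply Theorem 1. A robot's displacement from its center is independent of that center and has second moment at most $C\rho^2$.

Since $\rho\to0$, each position has density at least $(1-o(1))\mu_\varepsilon$ on the $\varepsilon/2$-neighborhood of $Q$, uniformly in time. Hence, for $q\in Q$ and $s\le Kh$,
$$\mathbb P(d_{r(t)}(q)>s)\le\exp\big(-(1-o(1))n\pi s^2\mu_\varepsilon(q)\big).$$
Larger $s$ are covered by (10), with $\beta$ depending on $\varepsilon$. Letting $n\to\infty$ and then $K\to\infty$ gives $\limsup nJ\le\int_Q\Phi/(\pi\mu_\varepsilon)$. This tends to $Z/\pi$ as $\varepsilon\to0$.

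*2) If $n\ell^2\to\infty$, the limit is $Z/\pi$.* Fix finitely many disjoint closed squares $A_j\subset Q$, and put $\Phi_j=\min_{A_j}\Phi$. For large $n$, their $Kh$-neighborhoods are disjoint. Write the mean number of points of $P_T$ in the $j$th neighborhood as $n|A_j|x_j$. Then
$$\sum_j|A_j|x_j\le1,\qquad \frac1{|A_j|}\int_{A_j}m_T(q,s)\,dq\le n\pi s^2x_j\quad(s\le Kh).$$
Apply Jensen's inequality, then $(1-e^{-y})/y\ge1/(1+y)$, and then Cauchy–Schwarz:
$$I_{K,T}\ge\sum_j\frac{\Phi_j|A_j|}{\pi x_j+K^{-2}}\ge\frac{\big(\sum_j|A_j|\sqrt{\Phi_j}\big)^2}{\pi+|Q|K^{-2}} .$$
Use (9), let $K\to\infty$, and choose finer families of squares that exhaust $Q$. This proves $\liminf nJ^*\ge Z/\pi$.

*3) The limit $c_6Z$ requires $n\ell^2\to0$.* Suppose instead that, along a subsequence, $\ell\ge bh$ for some $b\in(0,1]$ and admissible policies satisfy $nJ\to c_6Z$. Fix small $\varepsilon,\delta>0$. Choose $\tau\le\varepsilon^2\tau_*$ with
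$$\rho\sigma g(\tau)=\varepsilon^3bh .$$
This is possible because $g(\varepsilon^2\tau_*)\ge\varepsilon^3g(\tau_*)$. Take $T=T_n$ so large that Lemma 5 applies and $n\mathbb EH(P_T)\to c_6Z$. By Lemma 1(a), $nH(P_T)\to c_6Z$ in probability.

Call a point *regular* if it has the following two properties:

(i) no other point is within distance $c_1h$;

(ii) it is within $\delta h$ of the midpoint of two other points, both within distance $C_1h$ of it.

By Lemma 1(b), we can choose $c_1,C_1$, depending only on $Q$ and $\Phi$, so that $P_T$ has $n-o(n)$ regular points in expectation. By (i), a disk of radius $(C_1+2)h$ contains at most $N_0$ regular points, where $N_0$ is independent of $\varepsilon$ and $\delta$.

Call a point of $\hat P$ *pinned* if it satisfies (ii) in $\hat P$ and has at most $4N_0$ other points within distance $(C_1+2)h$. We count pinned points in two ways.

Each coordinate changed by the coupling moves or destroys property (ii) for at most $N_0$ regular points. Also, by double counting, at most $n/4$ regular points have more than $4N_0$ points of $\hat P$ within distance $(C_1+2)h$. The expected fraction of pinned points is therefore at least
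$$\tfrac34-3N_0\varepsilon-o(1). \tag{11}$$

Now condition on $\mathcal G$ and on all points of $\hat P$ except $\hat p_k$. Let $A$ be the set of positions at which $\hat p_k$ would be pinned. Suppose a disk of radius $h$ contains some $x_0\in A$. Every pair that witnesses (ii) for a position in this disk lies within $(C_1+2)h$ of $x_0$, and there are at most $4N_0$ such points. Thus the part of $A$ in the disk is covered by $16N_0^2$ disks of radius $\delta h$. Lemma 4 with $R=h$ gives
$$\mathbb P(\hat p_k\text{ is pinned})\le\frac{320N_0^2\delta}{\kappa\varepsilon^3b}+16\varepsilon^2+\varepsilon^6 .$$
Choosing first $\varepsilon$ and then $\delta$ small contradicts (11).

*4) Assigning orbits to robots with different speeds.* The remaining two implications use a common construction. Fix $0<\varepsilon\le\frac14$, $K\ge1$ and a large $L$.

Reserve $\lceil\varepsilon n\rceil$ robots, and give them independent centers, uniform on the $2D$-neighborhood of $Q$. As in part 1, they satisfy (10) with $\beta=c\varepsilon$.

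Consider the squares $A$ of a grid of side $Lh$ that lie in $Q$. Assign to $A$
$$m_A=\Big\lfloor L\sqrt{(1-2\varepsilon)\min\nolimits_A\mu}\Big\rfloor^2$$
robots, whose centers will lie in $A$. This uses at most $(1-2\varepsilon)n$ robots, and unused robots follow arbitrary orbits. The numbers $\varrho_A=m_A/L^2$ lie between two positive constants depending only on $Q$ and $\Phi$. They satisfy
$$\sum_A\varrho_A^{-1}\int_A\Phi\le\frac Z{1-2\varepsilon}+O(1/L)+o(1). \tag{12}$$

Fill the columns of the grid from left to right in order of increasing speed. The speeds in column $j$ then lie in $[\bar v_j,\bar v_{j+1}]$, where $0\le\bar v_1\le\bar v_2\le\dots\le\rho$. Call a column *good* if $\bar v_{j+1}-\bar v_j\le\sqrt\rho\,h$. The other columns have total width at most $L\sqrt\rho$.

Start all robots with zero error. By Theorem 1,
$$r_k(t)=z_k^*+v_k\big(-ie^{it}+\zeta_k(t)\big).$$
The $\zeta_k(t)$ are independent, identically distributed and independent of the centers, with $\mathbb E|\zeta_k(t)|^2\le C\eta^2$. In a good column, replacing $v_k$ by $\bar v_j$ changes a position by $o(h)$ in $L^2$.

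At time $t$, translate column $j$ by $-i\bar v_je^{it}$. The gaps between consecutive translated columns have total width at most $\sum_j(\bar v_{j+1}-\bar v_j)\le\rho$. Boundary effects are confined to distance $\rho+2Lh$ from $\partial Q$. So the translated squares of good columns cover all of $Q$ except an area $o(1)$, uniformly in $t$.

On each such square, bound $\min\{d_{r(t)},Kh\}$ using only the robots assigned to it. Their number is bounded independently of $n$, so replacing their speeds changes the total expected cost by $o(h^2)$. On the rest of $Q$, use the bound $Kh$. Together with (10), this gives, uniformly in $t$,
$$n\mathbb EH(r(t))\le\sum_A\Gamma_A(t)\int_A\Phi+C\varepsilon^{-1}e^{-c\varepsilon K^2}+o(1), \tag{13}$$
where
$$\Gamma_A(t)=\frac1{L^2}\int_{[0,L]^2}\mathbb E\min\{K,\min_k|x-x_k-Y_k|\}^2dx .$$
Here $x_k\in[0,L]^2$ are the rescaled centers assigned to $A$. The errors $Y_k=\bar v_j\zeta_k(t)/h$ are independent copies of a variable $Y$ with $\mathbb E|Y|^2\le Cn\ell^2$.

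In parts 5 and 6, limits are taken in the order $n\to\infty$, $L\to\infty$, $K\to\infty$, $\varepsilon\to0$.

*5) If $n\ell^2\to0$, the limit is $c_6Z$.* Apply (13) to the reference orbits themselves, so that $Y=0$. Choose the $x_k$ optimally for the uniform density on $[0,L]^2$. By Lemma 1(a), $\varrho_A\Gamma_A$ is at most $c_6$ plus a term that vanishes as $L\to\infty$.

Fix the reserved centers so that the time-averaged cost is at most its mean. By (12), (13) and a diagonal choice of the parameters, we obtain deterministic reference orbits with cost $J_0\le(c_6Z+o(1))/n$.

Now let the robots track these orbits from any initial states. If $k$ is the nearest reference robot to $q$ at time $t$, then
$$d_{r(t)}(q)\le d_{r^*(t)}(q)+|r_k(t)-r_k^*(t)|.$$
The index $k$ is deterministic. Minkowski's inequality and Theorem 1 therefore give $\sqrt J\le\sqrt{J_0}+C\ell$. Hence $nJ\to c_6Z$.

*6) The limit $Z/\pi$ requires $n\ell^2\to\infty$.* Suppose that $n\ell^2$ is bounded along a subsequence, so that $\mathbb E|Y|^2\le M$ for a constant $M$. Divide $[0,L]^2$ into $m_A$ equal squares, and choose each $x_k$ independently and uniformly in its own square $F_k$. Then
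$$\pi_k:=\mathbb P(|x_k+Y_k-x|\le s)=\varrho_A\,\mathbb E|B(x-Y,s)\cap F_k| .$$
Let $x$ be at distance at least $\sqrt L+K$ from the boundary of $[0,L]^2$. Chebyshev's inequality gives
$$\sum_k\pi_k\ge\varrho_A\pi s^2(1-M/L)\qquad(s\le K).$$

For $s\in[\frac12,1]$ and $L\ge2M$, the squares meeting $B(x,\sqrt{2M}+1)$ contribute at least $\varrho_A\pi s^2/2$ to this sum. Their number is bounded in terms of $M,Q,\Phi$. Thus $\sum_k\pi_k^2\ge\gamma>0$ for these $s$, with $\gamma$ independent of $L,K,\varepsilon$.

We now use
$$\prod_k(1-\pi_k)\le\exp\Big(-\sum_k\pi_k-\tfrac12\sum_k\pi_k^2\Big)$$
and integrate against $2s\,ds$ over $[0,K]$. The excluded points $x$ form a vanishing fraction of the square as $L\to\infty$. Up to a term that vanishes as $L\to\infty$, uniformly in $A$ and $t$, we obtain
$$\Gamma_A(t)\le\frac1{\pi\varrho_A}-\gamma',$$
where $\gamma'>0$ depends only on $M,Q,\Phi$. By (12) and (13), $\limsup nJ^*\le Z/\pi-\gamma'\int_Q\Phi$ along the subsequence. This completes the proof. $\square$

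### D. Proof of Theorem 3

Let $nJ\le M$. Give each robot its own independent copy of the whole closed-loop system. In copy $k$, robot $k$ is real and the other robots are simulated from its private seed. Its trajectory and events have the same law as under the original policy.

Independently, with probability $\varepsilon$, translate the robot's entire trajectory by a vector uniform in $B(0,3D)$. Translation preserves (1). The resulting policy is admissible and uncoordinated.

We first show that many robots of the original policy are near $Q$. If a configuration has $N$ points within distance $D$ of $Q$, then disks of squared radius $|Q|/(2\pi(N+1))$ around its points cover at most half of $Q$. Hence its cost is at least $c/(N+1)$. For large $T$ we have $n\mathbb EH(P_T)\le2M$, so Jensen's inequality gives $\mathbb EN\ge c'n$ for large $n$.

After the random translation, each of these $N$ points falls in $B(q,s)$ with probability $s^2/(9D^2)$, for all $q\in Q$ and $s\le D$. The positions $r_k(S_k)$ of the new policy are independent, and their mean count in $B(q,s)$ is therefore at least
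$$(1-\varepsilon)m_T(q,s)+\varepsilon\beta ns^2,$$
where $\beta>0$ depends only on $M,Q,\Phi$. By independence and convexity of the exponential, they all miss the disk with probability at most
$$e^{-(1-\varepsilon)m_T(q,s)-\varepsilon\beta ns^2}\le e^{-m_T(q,s)}+\varepsilon e^{-\beta ns^2}.$$

Integrate this bound over $s\le Kh$, and use (10) for the rest. The new expected cost, multiplied by $n$, is at most
$$I_{K,T}+C\varepsilon/\beta+C(\varepsilon\beta)^{-1}e^{-\varepsilon\beta K^2}.$$
By Lemma 6, $\limsup_TI_{K,T}\le nJ+o(1)$. Letting $n\to\infty$ and then $K\to\infty$ gives $\limsup n(J^\circ-J)\le C\varepsilon/\beta$. A choice of $\varepsilon=\varepsilon_n$ tending to zero slowly enough proves the theorem. $\square$

## REFERENCES

[1] Y. Zhou, L. Kong, S. Sosnowski, Q. Liu, and S. Hirche, "Distributed event- and self-triggered coverage control with speed constrained unicycle robots," arXiv:2107.14580, 2021.

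[2] J. Cortés, S. Martínez, T. Karatas, and F. Bullo, "Coverage control for mobile sensing networks," *IEEE Trans. Robot. Autom.*, vol. 20, no. 2, pp. 243–255, 2004.

[3] Q. Liu, M. Ye, Z. Sun, J. Qin, and C. Yu, "Coverage control of unicycle agents under constant speed constraints," *IFAC-PapersOnLine*, vol. 50, no. 1, 2017.

[4] Q. Liu, Z. Zhang, N. K. Le, J. Qin, F. Liu, and S. Hirche, "Distributed coverage control of constrained constant-speed unicycle multi-agent systems," *IEEE Trans. Autom. Sci. Eng.*, 2024.

[5] K. Savla, F. Bullo, and E. Frazzoli, "The coverage problem for loitering Dubins vehicles," in *Proc. IEEE Conf. Decision and Control*, 2007.

[6] C. Nowzari and J. Cortés, "Self-triggered coordination of robotic networks for optimal deployment," *Automatica*, vol. 48, no. 6, 2012.

[7] M. Ajina, D. Tabatabai, and C. Nowzari, "Asynchronous distributed event-triggered coordination for multiagent coverage control," *IEEE Trans. Cybern.*, vol. 51, no. 12, pp. 5941–5953, 2021.

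[8] P. Zhu, J. Shi, C. N. Jones, and A. A. Malikopoulos, "Adaptive event-triggered model predictive coverage control with average update-rate regulation," arXiv:2610.15325, 2026.

[9] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," in *Proc. IEEE Conf. Decision and Control*, 2002.

[10] J. Jackson and D. Lacker, "Approximately optimal distributed stochastic controls beyond the mean field setting," arXiv:2301.02901, 2023.

[11] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, no. 2, pp. 139–149, 1982.

[12] P. M. Gruber, "Optimal configurations of finite sets in Riemannian 2-manifolds," *Geom. Dedicata*, vol. 84, pp. 271–320, 2001.

[13] J. L. Doob, *Stochastic Processes*, Wiley, 1953, ch. VIII; R. L. Dobrushin, "On the Poisson law for distributions of particles in space," *Ukrain. Mat. Zh.*, vol. 8, 1956.

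[14] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, pp. 445–446, 1986. See also S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013, ch. 8.

[15] A. R. Teel, "Global stabilization and restricted tracking for multiple integrators with bounded controls," *Syst. Control Lett.*, vol. 18, no. 3, pp. 165–171, 1992.

[16] D. V. Lindley, "The theory of queues with a single server," *Proc. Cambridge Philos. Soc.*, vol. 48, pp. 277–289, 1952.
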